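# A Short Convergence Proof of the Proximity Point Algorithm for Total-Variation-Based Image Restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the proximity point algorithm of Zhu, Shu and Cheng. The problem is to minimize $\frac12\langle Au,u\rangle-\langle g,u\rangle+\varphi(Bu)$ in finite dimensions, where $A$ is symmetric positive definite and $\varphi$ is convex and Lipschitz continuous. The iterates converge from every starting point if the parameters satisfy $0\le\kappa<1$, $\lambda>0$ and $\lambda\|BA^{-1}B^T\|<2(1+\kappa)$. The proof picks a point in the closure of the iterates where the step of the algorithm is shortest, and shows that this point is both a fixed point and the limit. No subdifferential calculus, duality, fixed point theorem or Opial-type theorem is used. The result contains all three convergence statements of Zhu, Shu and Cheng, except for one boundary case in which their last statement is false. For that case we give a counterexample and prove that the means of consecutive iterates converge to the solution.

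**AMS subject classifications:** 68U10, 65K10, 47H09

**Key words:** Proximity operator, image restoration, total variation, nonexpansive mapping, Picard sequence.

## 1 Introduction

The total variation (TV) model of Rudin, Osher and Fatemi [1] restores an image by minimizing the sum of a quadratic term and a non-differentiable convex term. Several first-order methods for it iterate on an auxiliary variable, from which the image is then recovered. Examples are Chambolle's projected gradient scheme [2], the Bermúdez-Moreno algorithm [3, 4], and the FP²O algorithm [5] with its extension to deblurring [6]. Zhu, Shu and Cheng [7] placed these methods in one scheme with a step parameter $\lambda$ and an averaging parameter $\kappa$, and also allowed a wavelet regularizer. Their main result, [7, Propositions 5.5–5.7], is the convergence of this scheme.

Their proof has two stages. A fixed point of the iteration is first obtained from a minimizer by the sum and chain rules for subdifferentials. Convergence is then quoted from Opial [8] for $\kappa>0$ and from Aujol [4] for $\kappa=0$. The shortest earlier route known to us regards the scheme as relaxed forward-backward splitting on the dual problem [9–11]. It has the same two stages: duality provides a fixed point, and the Krasnosel'skiĭ-Mann theorem provides convergence.

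We replace both stages by one argument of a few lines. The iteration shortens every segment that it does not merely translate. Hence a shortest step must be repeated forever, and in a bounded set such a step is zero. This is a variant of a compactness argument associated with Edelstein [12, 13]; its antecedents are discussed in Section 4.2. The contributions of the paper are:

- A proof, starting from the definition of the proximity operator, of convergence for Lipschitz convex regularizers when $0\le\kappa<1$ and $\lambda\|BA^{-1}B^T\|<2(1+\kappa)$. This range is already known for forward-backward splitting [11, 14], so the contribution is the proof. It gives Propositions 5.5 and 5.6 of [7] in full, and Proposition 5.7 unless $\kappa=0$ and $\lambda\|BA^{-1}B^T\|=2$.
- A counterexample to Proposition 5.7 of [7] in that remaining case, together with a corrected statement.

Section 2 states the models. Section 3 derives the facts we need about the proximity operator. Section 4 recalls the algorithms and compares our proof with earlier ones. Section 5 proves convergence, and Section 6 treats the boundary case. The whole convergence proof is contained in Sections 3 and 5.

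## 2 Problem formulation

An $n\times n$ image is a vector $u\in\mathbb R^{n^2}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $(\cdot\,;\cdot)$ for vertical stacking. The TVL2 model of [7] has the general form

$$\min_u\ E(u):=\tfrac12\langle Au,u\rangle-\langle g,u\rangle+\varphi(Bu).\tag{2.1}$$

Throughout the paper, $A$ is symmetric positive definite, $B$ is any $N\times n^2$ matrix, and $\varphi:\mathbb R^N\to\mathbb R$ is convex with Lipschitz constant $\ell$. These are the hypotheses of the convergence results in [7].

In image restoration, $A=K^TK+\alpha I$ and $g=K^Tf$, where $K$ is the blur, $f$ is the observed image and $\alpha>0$. The matrix $B=(D^{(1)};D^{(2)})$ is the discrete gradient. Isotropic TV corresponds to $\varphi=\beta\psi_1$, where $\beta>0$ and $\psi_1(x)=\sum_{i=1}^{n^2}\|(x_i;x_{n^2+i})\|$.

The TVL1L2 model has two Lipschitz convex regularizers and a second matrix $W$, typically a wavelet frame:

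$$\min_u\ \tfrac12\langle Au,u\rangle-\langle g,u\rangle+\varphi_1(Bu)+\varphi_2(Wu).\tag{2.2}$$

It is the instance of (2.1) with data

$$\hat B=(B;W),\qquad \hat\varphi(y_1;y_2)=\varphi_1(y_1)+\varphi_2(y_2).\tag{2.3}$$

## 3 The proximity operator framework

### 3.1 Proximity operator

Fix $\lambda>0$ and put $h=\varphi/\lambda$. By definition, $\operatorname{prox}_h x$ is the unique minimizer of $h+\frac12\|x-\cdot\|^2$. Let $P=I-\operatorname{prox}_h$. The next lemma is classical [15], and we include its proof.

**Lemma 3.1.** *Let $x,x',y\in\mathbb R^N$ and $p=\operatorname{prox}_h x$. Then*

$$h(y)\ge h(p)+\langle Px,\,y-p\rangle,\tag{3.1}$$

$$\|Px\|\le \ell/\lambda,\tag{3.2}$$

$$\|Px-Px'\|^2\le\langle Px-Px',\,x-x'\rangle.\tag{3.3}$$

*Proof.* Compare $p$ with $p+t(y-p)$ for $0<t\le1$. By minimality and convexity,

$$h(p)+\tfrac12\|Px\|^2\le(1-t)h(p)+t\,h(y)+\tfrac12\|Px-t(y-p)\|^2.$$

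Subtract the left side, divide by $t$ and let $t\to0$ to get (3.1). The choice $y=x$ gives $\|Px\|^2\le h(x)-h(p)\le(\ell/\lambda)\|Px\|$, hence (3.2). Finally, let $p'=\operatorname{prox}_h x'$. Adding (3.1) for the pairs $(x,p')$ and $(x',p)$ gives $\langle Px-Px',p-p'\rangle\ge0$, which is (3.3). □

### 3.2 Fixed point formulation

Define

$$U(v)=A^{-1}(g-\lambda B^Tv),\qquad Sv=P\big(BU(v)+v\big),\qquad Q=\lambda BA^{-1}B^T.\tag{3.4}$$

The operator $S$ is that of [7, (3.8)], and $Q$ is symmetric positive semidefinite. We need only the easy direction of the correspondence between fixed points and minimizers.

**Proposition 3.1.** *If $Sv=v$, then $u=U(v)$ is the unique solution of (2.1).*

*Proof.* We have $P(Bu+v)=v$, that is, $\operatorname{prox}_h(Bu+v)=Bu$. For every $w$, (3.1) gives

$$\varphi(Bu+Bw)-\varphi(Bu)\ge\lambda\langle v,Bw\rangle=\langle g-Au,w\rangle.$$

Hence $E(u+w)\ge E(u)+\frac12\langle Aw,w\rangle$. □

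## 4 Iterative algorithms based on the fixed point formulation

### 4.1 Algorithms for the TVL2 and TVL1L2 models

For $0\le\kappa<1$, the algorithm [7, (4.4)] for problem (2.1) is

$$u^m=U(v^m),\qquad v^{m+1}=S_\kappa v^m,\qquad\text{where } S_\kappa=\kappa I+(1-\kappa)S.\tag{4.1}$$

Thus $\{v^m\}$ is a Picard sequence, that is, a sequence of iterates, of $S_\kappa$. The algorithm [7, (4.5)] for problem (2.2) is

$$\begin{cases}u^m=A^{-1}(g-\lambda B^Tv_1^m-\lambda W^Tv_2^m),\\ v_1^{m+1}=\kappa v_1^m+(1-\kappa)(I-\operatorname{prox}_{\varphi_1/\lambda})(Bu^m+v_1^m),\\ v_2^{m+1}=\kappa v_2^m+(1-\kappa)(I-\operatorname{prox}_{\varphi_2/\lambda})(Wu^m+v_2^m).\end{cases}\tag{4.2}$$

The minimization that defines $\operatorname{prox}_{\hat\varphi/\lambda}$ splits over the two blocks, so (4.2) is exactly (4.1) for the data (2.3). For these data, $S$ is the operator $\bar S$ of [7], and $I-Q$ is the matrix $Y=I-\lambda\hat BA^{-1}\hat B^T$ of [7, (5.3)].

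### 4.2 The relationship with other proofs

The table lists what a complete proof along the lines of [7] or [9–11] must supply, besides Lemma 3.1 and Proposition 3.1.

| Task | Earlier route | This paper |
|---|---|---|
| A minimizer exists | Coercivity | Not needed in advance |
| A fixed point exists | Subdifferential calculus or duality, based on a separation theorem | Choice of a shortest step (Lemma 5.1) |
| The iterates accumulate at a fixed point | Telescoping sum against a known fixed point, then a subsequence | The same choice |
| Two-point estimate | Composition rule for averaged maps, or cocoercivity and Young's inequality | One polarization identity (Proposition 5.1) |

One could instead obtain the fixed point from Brouwer's theorem, and replace the telescoping sum by Edelstein's strict convexity argument [16]. That proof still has two stages, and the first rests on a topological theorem.

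The ideas behind Lemma 5.1 are old. Minimizing $\|Tx-x\|$ over a compact set is the usual proof of Edelstein's theorem on contractive maps [12], and he studied cluster points of nonexpansive iterations in [13]. Condition (5.1) below is called strict nonexpansiveness in [17]. It is the pointwise form of the strong nonexpansiveness of Bruck and Reich [18].

The closest earlier results are those of Bruck and Reich [18] and Ishikawa [19], which also need no fixed point in advance. For the operator $S_\kappa$ they already yield the conclusion of Lemma 5.1. They are Banach space theorems, however, and quoting them would leave the main step to a longer asymptotic analysis of the iterates. Minimizing over the closure of a single orbit makes that analysis unnecessary here.

The estimate in Proposition 5.1 is the known averagedness inequality for the forward-backward map; compare [11, 14]. Its derivation is short because $Q$ is a symmetric matrix.

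## 5 Convergence analysis

The following lemma gives existence and convergence together.

**Lemma 5.1.** *Suppose that $T:\mathbb R^N\to\mathbb R^N$ satisfies, for all $x,y$,*

$$\|Tx-Ty\|<\|x-y\|\qquad\text{or}\qquad Tx-Ty=x-y.\tag{5.1}$$

*Then every bounded Picard sequence $v^{m+1}=Tv^m$ converges to a fixed point of $T$.*

*Proof.* The closure $C$ of the set $\{v^m:m\ge0\}$ is compact. Since $T$ is nonexpansive, hence continuous, it maps $C$ into $C$. Choose $z\in C$ whose step $d=Tz-z$ is shortest.

The step at $Tz\in C$ cannot be shorter, so (5.1) for the pair $(Tz,z)$ shows that it is again $d$. By induction, $T^kz=z+kd\in C$ for all $k$. As $C$ is bounded, $d=0$.

Thus $Tz=z$, and so $\|v^m-z\|$ is nonincreasing. Its infimum is $0$ because $z\in C$. □

Two things remain to be checked:

- the operator $S_\kappa$ satisfies (5.1);
- its Picard sequences are bounded.

**Proposition 5.1.** *If $0\le\kappa<1$ and $\|Q\|<2(1+\kappa)$, then $S_\kappa$ satisfies (5.1).*

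*Proof.* Put $d=x-y$, $s=Sx-Sy$ and $r=s-d$. The arguments of $P$ in $Sx$ and $Sy$ differ by $d-Qd$, so (3.3) reads

$$\|s\|^2\le\langle s,\,d-Qd\rangle.\tag{5.2}$$

By polarization,

$$\langle s,r\rangle\le-\langle s,Qd\rangle=\tfrac14\langle r,Qr\rangle-\tfrac14\langle s+d,\,Q(s+d)\rangle\le\tfrac14\|Q\|\,\|r\|^2.$$

Now $S_\kappa x-S_\kappa y=d+(1-\kappa)r$. If $r=0$, this equals $d$. If $r\ne0$, then $2\langle s,r\rangle<(1+\kappa)\|r\|^2$, and therefore

$$\|d+(1-\kappa)r\|^2-\|d\|^2=(1-\kappa)\big(2\langle s,r\rangle-(1+\kappa)\|r\|^2\big)<0.\qquad\square$$

**Theorem 5.1.** *Let $A$ be symmetric positive definite, and let $\varphi$ be convex and Lipschitz continuous. Suppose that $\lambda>0$, $0\le\kappa<1$ and*

$$\lambda\|BA^{-1}B^T\|<2(1+\kappa).\tag{5.3}$$

*Then, for every $v^0$, the sequence $\{v^m\}$ of (4.1) converges to a fixed point of $S$, and $\{u^m\}$ converges to the unique solution of (2.1).*

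*Proof.* By (3.2), $\|v^{m+1}\|\le\kappa\|v^m\|+(1-\kappa)\ell/\lambda$, so $\|v^m\|\le\max(\|v^0\|,\ell/\lambda)$ for all $m$. By Proposition 5.1 and Lemma 5.1, $v^m$ converges to some $v$ with $S_\kappa v=v$, that is, $Sv=v$. Then $u^m\to U(v)$, which is the unique solution by Proposition 3.1. □

The statements of [7] are special cases.

**Corollary 5.1.** *Under the assumptions of Section 2, the following hold for $\lambda>0$ and every starting point. Wherever $\alpha$ appears, $A=K^TK+\alpha I$.*

1. *([7, Proposition 5.5].) Let $0<\kappa<1$. If $\|I-\lambda BA^{-1}B^T\|\le1$ or $\lambda\le2\alpha/\|BB^T\|$, then the conclusion of Theorem 5.1 holds.*
2. *([7, Proposition 5.6].) Let $0<\kappa<1$. If $\|Y\|\le1$, then in (4.2) the sequence $(v_1^m;v_2^m)$ converges to a fixed point of $\bar S$, and $u^m$ converges to the unique solution of (2.2).*
3. *([7, Proposition 5.7], corrected.) Let $0\le\kappa<1$ and $\lambda\le2\alpha/\|BB^T\|$. Then the conclusion of Theorem 5.1 holds, except possibly when $\kappa=0$ and $\|Q\|=2$. The exception requires $\lambda=2\alpha/\|BB^T\|$.*

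*Proof.* We have $\|Q\|\le1+\|I-Q\|$. When $A=K^TK+\alpha I$, we also have $\|Q\|\le\lambda\|A^{-1}\|\|B\|^2\le\lambda\|BB^T\|/\alpha$. So each hypothesis gives $\|Q\|\le2$, where part 2 uses the data (2.3). Hence (5.3) holds unless $\kappa=0$ and $\|Q\|=2$. In part 3, $\|Q\|=2$ forces $\lambda\|BB^T\|/\alpha=2$. □

## 6 The boundary case

Proposition 5.7 of [7] is stated without the exception in Corollary 5.1(3). The exception is necessary, even for isotropic TV deblurring.

**Example 6.1.** Let $n$ be even, let $D^{(1)},D^{(2)}$ be the periodic forward differences, and let $K$ be the periodic $2\times2$ uniform blur. Take $A=K^TK+\alpha I$, $f=0$ and $\varphi=\beta\psi_1$. The checkerboard image $e_{ij}=(-1)^{i+j}$ satisfies

$$Ke=0,\qquad Ae=\alpha e,\qquad b:=Be=(-2e;-2e),\qquad B^Tb=8e.$$

Since $\|D^{(j)}\|\le2$, it follows that $\|BB^T\|=8$. Choose $\kappa=0$ and $\lambda=\alpha/4=2\alpha/\|BB^T\|$. Then $U(tb)=-2te$ and $S(tb)=P(-tb)$ for all real $t$.

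Here $P$ projects each pair $(x_i;x_{n^2+i})$ onto the disc of radius $\beta/\lambda$ about the origin. So $P(\pm\varepsilon b)=\pm\varepsilon b$ whenever $0<\varepsilon\le\beta/(\sqrt8\,\lambda)$. Starting from $v^0=\varepsilon b$, we get

$$v^m=(-1)^m\varepsilon b,\qquad u^m=-2(-1)^m\varepsilon e.$$

Neither sequence converges.

Requiring $v^0=0$ does not rescue the general statement. For the Lipschitz convex function $\varphi=\beta\psi_1(\cdot-\varepsilon b)$, the map $P$ is replaced by $P(\cdot-\varepsilon b)$, and $v^m$ alternates between $0$ and $-\varepsilon b$.

The experiments in [7] use $\lambda=\alpha/4$ with $\kappa=10^{-4}>0$, so they are covered by Theorem 5.1.

An oscillation of period two is the only possible failure in the boundary case. Similar behavior is known for neural networks with symmetric weights [20]. Here it follows by applying Lemma 5.1 to $S^2$.

**Proposition 6.1.** *Under the assumptions of Section 2, let $\kappa=0$ and $\|Q\|\le2$. For every $v^0$, the sequences $\{v^{2m}\}$ and $\{v^{2m+1}\}$ of (4.1) converge. Moreover, $\frac12(v^m+v^{m+1})$ converges to a fixed point of $S$, and $\frac12(u^m+u^{m+1})$ converges to the unique solution of (2.1).*

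*Proof.* The matrix $M=I-Q$ is symmetric with $\|M\|\le1$. For $d=x-y$ and $s=Sx-Sy$, inequality (5.2), which needs no bound on $Q$, gives

$$\|s\|^2+\|s-Md\|^2\le\|Md\|^2\le\|d\|^2.$$

So $S$ is nonexpansive, and $\|s\|=\|d\|$ forces $s=Md$.

Suppose that $\|S^2x-S^2y\|=\|d\|$. Then both applications of $S$ preserve the distance, so $S^2x-S^2y=M^2d$ and $\|M^2d\|=\|Md\|=\|d\|$. Hence

$$\|M^2d-d\|^2=\|M^2d\|^2-2\|Md\|^2+\|d\|^2=0.$$

This shows that $S^2$ satisfies (5.1).

By (3.2) and Lemma 5.1, $v^{2m}$ converges to some $z$ with $S^2z=z$. Then $v^{2m+1}\to z':=Sz$, and $Sz'=z$. Let $c=\frac12(z+z')$. Since $S$ is nonexpansive and exchanges $z$ and $z'$, the point $Sc$ lies within $\frac12\|z-z'\|$ of both. The only such point is $c$, so $Sc=c$. Finally, $U$ is affine, so $\frac12(u^m+u^{m+1})\to U(c)$, and Proposition 3.1 applies. □

## 7 Conclusions

For Lipschitz convex regularizers and parameters satisfying (5.3), the convergence of the proximity point algorithm rests on the basic inequality of the proximity operator, a polarization identity, and the choice of a shortest step. The existence of a fixed point and of a minimizer comes out of the same argument. One proof covers the TVL2 and TVL1L2 models, with or without averaging. In the only case claimed in [7] that lies outside (5.3), the iterates can oscillate, but the means of consecutive iterates converge to the solution.

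## References

[1] L. Rudin, S. Osher and E. Fatemi, *Nonlinear total variation based noise removal algorithms*, Phys. D, 60 (1992), pp. 259–268.

[2] A. Chambolle, *Total variation minimization and a class of binary MRF models*, in EMMCVPR 2005, Lecture Notes in Comput. Sci. 3757, pp. 136–152.

[3] A. Bermúdez and C. Moreno, *Duality methods for solving variational inequalities*, Comput. Math. Appl., 7 (1981), pp. 43–58.

[4] J.-F. Aujol, *Some first-order algorithms for total variation based image restoration*, J. Math. Imaging Vision, 34 (2009), pp. 307–327.

[5] C. A. Micchelli, L. Shen and Y. Xu, *Proximity algorithms for image models: denoising*, Inverse Problems, 27 (2011), 045009.

[6] D.-Q. Chen, H. Zhang and L.-Z. Cheng, *A fast fixed point algorithm for total variation deblurring and segmentation*, J. Math. Imaging Vision, 43 (2012), pp. 167–179.

[7] W. Zhu, S. Shu and L. Cheng, *An efficient proximity point algorithm for total-variation-based image restoration*, Adv. Appl. Math. Mech., 6 (2014), pp. 145–164.

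[8] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., 73 (1967), pp. 591–597.

[9] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

[10] P. L. Combettes, Đinh Dũng and B. C. Vũ, *Dualization of signal recovery problems*, Set-Valued Var. Anal., 18 (2010), pp. 373–404; arXiv:0907.0436.

[11] L. Condat, D. Kitahara, A. Contreras and A. Hirabayashi, *Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists*, SIAM Rev., 65 (2023), pp. 375–435; arXiv:1912.00137.

[12] M. Edelstein, *On fixed and periodic points under contractive mappings*, J. London Math. Soc., 37 (1962), pp. 74–79.

[13] M. Edelstein, *On nonexpansive mappings*, Proc. Amer. Math. Soc., 15 (1964), pp. 689–695.

[14] P. Giselsson, *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim., 31 (2021), pp. 2199–2226; arXiv:1908.07449.

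[15] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[16] M. Edelstein, *A remark on a theorem of M. A. Krasnoselski*, Amer. Math. Monthly, 73 (1966), pp. 509–510.

[17] A. Cegielski, *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Lecture Notes in Math. 2057, Springer, 2012.

[18] R. E. Bruck and S. Reich, *Nonexpansive projections and resolvents of accretive operators in Banach spaces*, Houston J. Math., 3 (1977), pp. 459–470.

[19] S. Ishikawa, *Fixed points and iteration of a nonexpansive mapping in a Banach space*, Proc. Amer. Math. Soc., 59 (1976), pp. 65–71.

[20] C. M. Marcus and R. M. Westervelt, *Dynamics of iterated-map neural networks*, Phys. Rev. A, 40 (1989), pp. 501–504.
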